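\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Counting marginal contributions: parsimony and the Owen value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Shan and Zhou characterize the Owen value by an axiom that specifies which marginal contributions a payoff may depend on. We ask whether it is enough to specify how many. Call a value admissible if it satisfies efficiency, strong monotonicity, symmetry within unions and equal treatment of highly mutually dependent unions. Additivity is not assumed. For every coalition structure, we show that any admissible value other than the Owen value makes some player's payoff depend on strictly more marginal contributions. The Owen value also uniquely minimizes their total number among admissible values if the smallest and largest union sizes $b$ and $c$ satisfy $b=c$, $(b,c)=(3,4)$ or $2^{c-b}\le b-2$. For every other pair of sizes this fails already with two unions. A similar result holds for the number of coalition worths used. Strong monotonicity cannot be weakened to marginality in the characterization.

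\bigskip
\noindent {\bf Keywords}: TU-game; coalition structure; Owen value; highly mutually dependent unions; strong monotonicity; parsimony

\medskip
\noindent {\bf AMS subject classification:} 91A12

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction}\label{sec1}

Players often enter a negotiation already organized in groups. Such situations are modelled by cooperative games with coalition structure (CS-games) \citep{AD}, in which the player set is partitioned into unions. The best known extension of the Shapley value \citep{Sh} to these games is due to \citet{Ow}. Following \citet{Yo}, several authors have characterized it without additivity (see, e.g., \citealp{KY,Ca}).

\citet{HSZ} recently showed that very little symmetry between unions is needed for this. They require equal total payoffs only for highly mutually dependent unions. In exchange they strengthen marginality, and let a payoff depend only on the player's inter-unions marginal contributions, that is, contributions to coalitions that split no other union. These are exactly the terms of Owen's formula. One may therefore wonder whether they can be singled out on grounds that do not presuppose the formula.

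Economy of information is a natural candidate. Suppose that a firm divides its profit among the employees of several departments. Each marginal contribution that enters the rule is a counterfactual which has to be assessed, so the firm would like to use as few as possible. With the classical symmetry between unions there is nothing to choose from, since marginality, efficiency and the two symmetry axioms leave only the Owen value \citep{KY}. The weaker axiom of \citet{HSZ} leaves a large family. \emph{Is the Owen value the member of this family that needs the fewest marginal contributions?}

We study this question for values that satisfy efficiency, strong monotonicity, symmetry within unions and the weak axiom between unions. We call these values admissible. They need not be additive or continuous. Firstly, for every coalition structure, a bound on the \emph{number} of marginal contributions used for each player characterizes the Owen value among admissible values (Theorem~\ref{thm1}). Secondly, for the total number of marginal contributions there is a logarithmic threshold in the smallest and largest union sizes $b$ and $c$. The Owen value is the unique minimizer, for any number of unions, if $b=c$, $(b,c)=(3,4)$ or $2^{c-b}\le b-2$. For every other pair of sizes it fails to be a minimizer when there are two unions (Theorem~\ref{thm2}). For instance, it is optimal for two unions of sizes $5$ and $6$, but not for sizes $5$ and $7$. Finally, we prove a similar result for the number of coalition worths on which a value depends (Theorem~\ref{thm3}). For unions of equal size it follows that the Owen value is the efficient, strongly monotonic and anonymous value that uses the fewest marginal contributions.

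The idea of characterizing a rule by minimal informational requirements comes from mechanism design. \citet{Jo} applied it to the competitive process, and \citet{DSS} to money. Our proofs use the description of linear values by flows, which goes back to \citet{We}. \citet{ARS} use flows to characterize Owen-type values, with an axiom that prescribes the edges carrying no flow. Here the set of such edges is a conclusion. Lower bounds on the evaluations needed to compute a given value, such as those of \citet{UM}, concern a different problem, since we minimize over the values themselves. In the last step of our uniqueness argument we use the theorem of \citet{HSZ}.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} introduces parsimony, proves the characterizations and shows that the axioms are independent. Section~\ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

\subsection{TU-games}

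Let $N$ be a non-empty finite set of players. A \emph{TU-game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and $\mathcal G^N$ is the set of all such games. The \emph{Harsanyi dividends} $\lambda_T(v)$ are defined by $v(S)=\sum_{\emptyset\ne T\subseteq S}\lambda_T(v)$. We often write $i$ for $\{i\}$, and $x^+$ for $\max\{x,0\}$.

For $S\subseteq N\setminus i$, the \emph{marginal contribution} of $i$ to $S$ is $\Delta_iv(S)=v(S\cup i)-v(S)$. We regard $\Delta_iv$ as a vector indexed by the subsets of $N\setminus i$. Every real vector with this index set arises from some game. Players $i$ and $j$ are \emph{symmetric} in $v$ if $\Delta_iv(S)=\Delta_jv(S)$ for all $S\subseteq N\setminus\{i,j\}$. They are \emph{mutually dependent} if all these numbers vanish \citep{NR}. Equivalently, every coalition with a non-zero dividend contains both or neither of them.

\subsection{CS-games and the Owen value}

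Throughout, $\mathcal B=\{B_1,\dots,B_m\}$ is a fixed partition of $N$ into \emph{unions}, and $M=\{1,\dots,m\}$. A \emph{value} is thus a map $\varphi:\mathcal G^N\to\mathbb R^N$. We put
\[
b_p=|B_p|,\qquad b=\min_p b_p,\qquad c=\max_p b_p,\qquad M^*=\{p\in M:b_p\ge2\},\qquad \beta(P)=\prod_{p\in P}b_p .
\]
A coalition $S$ \emph{splits} $B_p$ if $\emptyset\ne S\cap B_p\ne B_p$. For $i\in B_p$, the number $\Delta_iv(S)$ is an \emph{inter-unions marginal contribution} if $S$ splits no union other than $B_p$. Distinct unions $B_p$ and $B_q$ are \emph{highly mutually dependent} in $v$ if each $i\in B_p$ and each $j\in B_q$ are mutually dependent \citep{HSZ}. The description by dividends gives the following.

\begin{observation}\label{ob1}
If $B_p$ and $B_q$ are highly mutually dependent in $v$, then every coalition with a non-zero dividend contains $B_p\cup B_q$ or is disjoint from it.
\end{observation}

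The \emph{Owen value} $Ow_i(v)$ is the expected marginal contribution of $i$ to the set of its predecessors, when an order of $N$ is drawn uniformly from those in which every union is consecutive \citep{Ow}. It satisfies the following axioms, in which $v$ and $v'$ range over $\mathcal G^N$.

\medskip
{\em Efficiency} ({\bf E}). $\sum_{i\in N}\varphi_i(v)=v(N)$.

{\em Symmetry within unions} ({\bf SWU}). If $i,j\in B_p$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

{\em Weak mutually dependent between unions} ({\bf MBU$^-$}). If $B_p$ and $B_q$ are highly mutually dependent in $v$, then $\sum_{i\in B_p}\varphi_i(v)=\sum_{i\in B_q}\varphi_i(v)$.

{\em Marginality} ({\bf M}). If $\Delta_iv=\Delta_iv'$, then $\varphi_i(v)=\varphi_i(v')$.

{\em Strong monotonicity} ({\bf SM}). If $\Delta_iv\ge\Delta_iv'$ in every coordinate, then $\varphi_i(v)\ge\varphi_i(v')$.

{\em Super inter-unions marginality} ({\bf IUM$^+$}). If the inter-unions marginal contributions of $i$ agree in $v$ and $v'$, then $\varphi_i(v)=\varphi_i(v')$.

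\medskip
The axioms {\bf M} and {\bf SM} are due to \citet{Yo}, and {\bf SM} implies {\bf M}. The next result is Theorem~2 of \citet{HSZ}. Its axioms never compare different coalition structures, so it applies to our fixed $\mathcal B$.

\begin{theoremA}
A value satisfies {\bf E}, {\bf SWU}, {\bf MBU$^-$} and {\bf IUM$^+$} if and only if it is the Owen value.
\end{theoremA}

\section{Axiomatizations of the Owen value}\label{sec3}

\subsection{A new axiom}

A value is \emph{admissible} if it satisfies {\bf E}, {\bf SM}, {\bf SWU} and {\bf MBU$^-$}.

If $\varphi$ satisfies {\bf M}, then $\varphi_i(v)=h_i(\Delta_iv)$ for a unique function $h_i$. A coalition $S\subseteq N\setminus i$ is \emph{relevant} for $i$ if $h_i$ takes different values at two vectors that differ only in coordinate $S$. Changing one coordinate at a time, we see that the marginal contributions to the relevant coalitions determine $\varphi_i(v)$. Let $n_i(\varphi)$ be the number of coalitions relevant for $i$, and let $n(\varphi)=\sum_{i\in N}n_i(\varphi)$. For values satisfying {\bf M} we consider the following axiom.

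\medskip
{\em Parsimony} ({\bf P}). $n_i(\varphi)\le 2^{m+b_p-2}$ for all $p\in M$ and $i\in B_p$.

\medskip
This axiom gives each player a budget of marginal contributions and does not say how to spend it. It is implied by {\bf IUM$^+$}.

We also count worths. Let $W(\varphi)$ be the set of non-empty coalitions $S$ such that $\varphi(v)\ne\varphi(v')$ for two games that differ only at $S$. For the Owen value and $i\in B_p$,
\begin{equation}\label{eq:owen}
n_i(Ow)=2^{m+b_p-2},\qquad |W(Ow)|=2^m-1+2^{m-1}\sum_{q\in M}(2^{b_q}-2),
\end{equation}
since $W(Ow)$ consists of the non-empty coalitions that split at most one union.

\subsection{Auxiliary results}

We first construct competitors of the Owen value. It is convenient to let the players \emph{leave} the grand coalition one by one. The \emph{profile} of a set $A$ of departed players is $a(A)=(|A\cap B_p|)_{p\in M}$. For a profile $a$, put
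\[
w(a)=\prod_{q\in M}\binom{b_q}{a_q},\qquad w_p(a)=\prod_{q\ne p}\binom{b_q}{a_q}.
\]
A \emph{step} is a pair $(a,p)$ with $a_p<b_p$. It leads from $a$ to $a+e_p$, where $e_p$ is the $p$-th unit vector. A \emph{balanced flow} is a real function $y$ on the steps with two properties. Its net outflow is $1$ at the profile $0$, is $-1$ at $a(N)$ and is $0$ elsewhere. Moreover, $y(a,p)=y(a,q)$ whenever $a_p=a_q=0$. For $i\in B_p$ define
\[
\varphi^y_i(v)=\sum_{A\subseteq N\setminus i}\frac{y(a(A),p)}{|B_p\setminus A|\,w(a(A))}\,\Delta_iv\big(N\setminus(A\cup i)\big).
\]

\begin{lemma}\label{lem1}
If $y$ is a balanced flow, then $\varphi^y$ satisfies {\bf E}, {\bf M}, {\bf SWU} and {\bf MBU$^-$}. It satisfies {\bf SM} if and only if $y\ge0$. For $i\in B_p$,
\begin{equation}\label{eq:count}
n_i(\varphi^y)=\sum_{a:\,y(a,p)\ne0}\binom{b_p-1}{a_p}w_p(a).
\end{equation}
\end{lemma}

\begin{proof}
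The claims on {\bf M}, {\bf SM} and $n_i$ are read off from the formula. The formula is invariant under permutations within unions, which gives {\bf SWU}. Since $(b_p-a_p+1)w(a-e_p)=a_pw(a)$ for $a_p\ge1$, the coefficient of $v(N\setminus A)$ in $\sum_i\varphi_i^y(v)$ is the net outflow at $a(A)$ divided by $w(a(A))$. This gives {\bf E}.

Let $B_p$ and $B_q$ be highly mutually dependent in $v$. By Observation~\ref{ob1}, for all $i\in(B_p\cup B_q)\setminus A$ the number $\Delta_iv(N\setminus(A\cup i))$ equals
\[
\gamma(A)=\sum_{T:\,B_p\cup B_q\subseteq T\subseteq N\setminus A}\lambda_T(v),
\]
which vanishes if $A$ meets $B_p\cup B_q$. So $B_p$ receives the sum of $y(a(A),p)\gamma(A)/w(a(A))$ over the sets $A$ disjoint from $B_p\cup B_q$. As $y$ is balanced, $B_q$ receives the same amount.
\end{proof}

Consider a procedure that, at each profile, either names a split union or draws one of the intact unions uniformly, after which a random remaining member of that union leaves. The probabilities with which the steps are taken form a non-negative balanced flow, so the procedure defines an admissible value. The Owen value arises when a split union is named whenever there is one.

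To bound all admissible values from below, we reduce the problem to a finite one. A \emph{state} is a pair $(K,P)$ with $K\subseteq M$ and $P\subseteq K\cap M^*$. We think of $K$ as the unions that have begun to leave, and of $P$ as those among them that are still pending. The \emph{initial} state is $(\emptyset,\emptyset)$ and the \emph{final} state is $(M,\emptyset)$. There are two kinds of \emph{moves} at $(K,P)$.
\begin{itemize}
\item The \emph{opening} is available if $K\ne M$. Its successors are the states $\big(K\cup p,\,P\cup(\{p\}\cap M^*)\big)$ with $p\notin K$.
\item The \emph{closing} of $p\in P$ has the single successor $(K,P\setminus p)$.
\end{itemize}
A \emph{scheme} is a set of moves that contains a move at the initial state and a move at every non-final successor of each of its moves. The \emph{Owen scheme} $\Gamma_0$ consists of all openings at states $(K,\emptyset)$ and all closings at states $(K,\{p\})$.

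A \emph{price system} consists of a positive non-decreasing function $o$ on the non-empty subsets of $M$, and of numbers $f_p>0$ for $p\in M^*$. We write $f(P)=\sum_{p\in P}f_p$. At $(K,P)$, the opening costs $o(M\setminus K)\beta(P)$ and the closing of $p$ costs $f_p\,\beta(P\setminus p)$. The cost $C(\Gamma)$ of a scheme is the total cost of its moves. We use two settings, each made of an objective $F$ and a price system.
\begin{itemize}
\item[(a)] Weights $\omega_p>0$, $p\in M$, are given, and
\[
F(\varphi)=\sum_{p\in M}\frac{\omega_p}{b_p}\sum_{i\in B_p}n_i(\varphi),\qquad o(U)=\sum_{p\in U}\omega_p,\qquad f_p=\omega_p(2^{b_p-1}-1).
\]
\item[(b)] All unions have at least two members, $F(\varphi)=|W(\varphi)|$, $o\equiv1$ and $f_p=2^{b_p}-2$.
\end{itemize}
In both settings, \eqref{eq:owen} gives
\begin{equation}\label{eq:C0}
C(\Gamma_0)=\sum_{K\subsetneq M}o(M\setminus K)+2^{m-1}f(M^*)=F(Ow).
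\end{equation}

\begin{lemma}\label{lem2}
In either setting, if $\Gamma_0$ is the unique cheapest scheme, then the Owen value is the unique minimizer of $F$ among admissible values.
\end{lemma}

\begin{proof}
Let $\varphi$ be admissible, with $\varphi_i(v)=h_i(\Delta_iv)$.

{\bf Step 1.} \emph{A flow on the coalitions.} Let $\mathbf 1_S$ be the unit vector of coordinate $S$. For $i\notin A$ and $S=N\setminus(A\cup i)$, put
\[
x(A,i)=\tfrac12\big[h_i(\mathbf 1_S)-h_i(-\mathbf 1_S)\big].
\]
By {\bf SM}, $x(A,i)\ge0$. Call $(A,i)$ an \emph{arc} if $x(A,i)>0$. In that case $S$ is relevant for $i$.

For $A\ne N$, let $\delta^A$ be the game with worth $1$ at $N\setminus A$ and $0$ elsewhere. Let $\delta^N$ have worth $-1$ at every non-empty coalition. Then $\Delta_i\delta^A$ equals $\mathbf 1_{N\setminus(A\cup i)}$ if $i\notin A$, and $-\mathbf 1_{N\setminus A}$ if $i\in A$. Hence
\begin{equation}\label{eq:dirac}
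\tfrac12\big[\varphi_i(\delta^A)-\varphi_i(-\delta^A)\big]=
\begin{cases}x(A,i),& i\notin A,\\ -x(A\setminus i,i),& i\in A.\end{cases}
\end{equation}
In particular, $N\setminus A\in W(\varphi)$ for every arc $(A,i)$. We apply the other axioms to the games $\pm\delta^A$.

By {\bf E} and \eqref{eq:dirac}, the number $\sum_{i\notin A}x(A,i)-\sum_{i\in A}x(A\setminus i,i)$ is $1$ for $A=\emptyset$ and $0$ for $\emptyset\ne A\ne N$. Since $x\ge0$, we obtain:
\begin{itemize}
\item[(F1)] There is an arc $(\emptyset,i)$. If $(A,i)$ is an arc and $A\cup i\ne N$, then there is an arc $(A\cup i,j)$.
\end{itemize}
Two players who are both in $A$ or both outside $A$ are symmetric in $\pm\delta^A$. So {\bf SWU} gives $x(A,i)=x(A,j)$ for $i,j\in B_p\setminus A$, and $x(A\setminus i,i)=x(A\setminus j,j)$ for $i,j\in B_p\cap A$. The inclusion graph between the $k$-subsets and the $(k+1)$-subsets of $B_p$ is connected. Therefore:
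\begin{itemize}
\item[(F2)] For $i\in B_p\setminus A$, the number $x(A,i)$ depends only on $p$, $A\setminus B_p$ and $|A\cap B_p|$.
\end{itemize}
If $A$ is disjoint from $B_p\cup B_q$, where $p\ne q$, then these unions are highly mutually dependent in $\pm\delta^A$. So {\bf MBU$^-$} and (F2) give:
\begin{itemize}
\item[(F3)] If $A\cap(B_p\cup B_q)=\emptyset$, $i\in B_p$ and $j\in B_q$, then $b_p\,x(A,i)=b_q\,x(A,j)$.
\end{itemize}

{\bf Step 2.} \emph{From coalitions to profiles.} Order each union uniformly at random and independently, and call the outcome $\sigma$. Let $A_\sigma(a)$ consist of the first $a_p$ members of each $B_p$. This set is uniformly distributed over the $w(a)$ sets with profile $a$. Call a step $(a,p)$ \emph{active} if $(A_\sigma(a),i)$ is an arc for $i\in B_p\setminus A_\sigma(a)$. By (F2), the choice of $i$ does not matter. Call $a$ \emph{alive} if some step $(a,p)$ is active. By (F1), the profile $0$ is alive, and each active step leads to an alive profile or to $a(N)$.

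At each alive profile $a$ we \emph{keep} some active steps. Let $U(a)=\{p:a_p=0\}$. If $(a,p)$ is active for some $p\in U(a)$, then by (F3) it is active for all $p\in U(a)$. We then keep exactly these steps and call $a$ an \emph{opening profile}. Otherwise we keep only the active step $(a,p)$ with the smallest $p$.

For $p\in M^*$, define a probability distribution with full support on $\{1,\dots,b_p-1\}$ by
\[
\rho_p(k)=\binom{b_p-1}{k}\Big/(2^{b_p-1}-1)\ \text{ in setting (a)},\qquad
\rho_p(k)=\binom{b_p}{k}\Big/(2^{b_p}-2)\ \text{ in setting (b)}.
\]
Put
\[
X_\sigma=\sum_{a\text{ opening}}o(U(a))\,w(a)+\sum_{(a,p)\text{ kept},\ a_p\ge1}f_p\,\rho_p(a_p)\,w_p(a).
\]
The number of arcs $(A,i)$ with $i\in B_p$ is the expectation of $\sum_{a:\,(a,p)\text{ active}}(b_p-a_p)w(a)$. Hence, in setting (a),
\begin{equation}\label{eq:a}
F(\varphi)\ge\mathbb E\sum_{(a,p)\text{ active}}\omega_p\binom{b_p-1}{a_p}w_p(a)\ge\mathbb E X_\sigma,
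\end{equation}
where the second inequality discards the steps that are not kept. In setting (b),
\begin{equation}\label{eq:b}
F(\varphi)\ge\mathbb E\sum_{a\text{ alive}}w(a)=\mathbb EX_\sigma .
\end{equation}

{\bf Step 3.} \emph{From profiles to states.} Independently of each other and of $\sigma$, draw thresholds $k_p$ from $\rho_p$ for $p\in M^*$. Put $k_p=0$ for $p\notin M^*$. Give a profile $a$ the state
\[
s(a)=\big(\{p:a_p\ge1\},\ \{p:1\le a_p\le k_p\}\big).
\]
A step $(a,p)$ changes the state exactly when $a_p=0$ or $a_p=k_p$. Let $\Gamma$ consist of the opening at $s(a)$ for each opening profile $a$, and of the closing of $p$ at $s(a)$ for each kept step $(a,p)$ with $a_p=k_p\ge1$.

The initial state and each non-final successor of a move of $\Gamma$ have the form $s(a)$ with $a$ alive. Kept steps lead from $a$ to $a(N)$, whose state is final. The first of them that changes the state yields a move of $\Gamma$ at $s(a)$. So $\Gamma$ is a scheme.

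If $s(a)=(K,P)$, then $\binom{b_q}{a_q}\ge b_q$ for $q\in P$. Thus $w(a)\ge\beta(P)$ and $w_p(a)\ge\beta(P\setminus p)$. A kept step $(a,p)$ with $a_p\ge1$ yields a closing with probability $\rho_p(a_p)$. Therefore $X_\sigma\ge\mathbb E[C(\Gamma)\mid\sigma]$, and
\[
F(\varphi)\ge\mathbb E\,C(\Gamma)\ge C(\Gamma_0)\stackrel{\eqref{eq:C0}}{=}F(Ow).
\]

{\bf Step 4.} \emph{Equality.} Suppose that $F(\varphi)=F(Ow)$. Then $\Gamma=\Gamma_0$ for all orders and all thresholds. Consequently no kept step $(a,p)$ has $0<a_q<b_q$ for some $q\ne p$. Indeed, choosing $k_q=a_q$, and also $k_p=a_p$ if $a_p\ge1$, would produce a move outside $\Gamma_0$. Note also that every set $A$ equals $A_\sigma(a(A))$ for some $\sigma$.

In setting (a), equality in \eqref{eq:a} shows that each coalition relevant for $i$ is $N\setminus(A\cup i)$ for an arc $(A,i)$, and that all active steps are kept. So a coalition relevant for $i\in B_p$ splits no union other than $B_p$.

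In setting (b), equality in \eqref{eq:b} shows that each member of $W(\varphi)$ is $N\setminus A_\sigma(a)$ for some $\sigma$ and some alive $a$. Hence it splits at most one union. Let $S$ be relevant for $i\in B_p$. Changing the worth of $S$ alone, or of $S\cup i$ alone, changes only coordinate $S$ of $\Delta_iv$. So each of these two coalitions lies in $W(\varphi)$ if it is non-empty. Since $b_p\ge2$, one of them splits $B_p$. Again $S$ splits no other union.

In both settings $\varphi$ satisfies {\bf IUM$^+$}, and Theorem A gives $\varphi=Ow$.
\end{proof}

A scheme may save closings by opening a new union while others are pending, because different paths can then share their later closings. On the other hand, pending unions make moves more expensive. The next lemma compares these effects. For $R\subseteq M^*$ and a non-empty $U\subseteq M\setminus R$, put
\[
D(R,U)=f(R)-(\beta(R)-1)\,o(U).
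\]

\begin{lemma}\label{lem3}
The scheme $\Gamma_0$ is the unique cheapest scheme if the following two conditions hold.
\begin{itemize}
\item[\rm(C1)] $D(R,U)<0$ whenever $R\ne\emptyset$ and $U\not\subseteq M^*$.
\item[\rm(C2)] For all $P\subseteq M^*$ with $|P|\ge2$ and all $q\in P$,
\[
\sum_{\emptyset\ne Q\subsetneq P}D(P\setminus Q,Q)^+<f_q\big(\beta(P\setminus q)-1\big).
\]
\end{itemize}
Both conditions hold if $b\ge4$ and $f_z<(b_z-2)f_q$ for all distinct $z,q\in M$.
\end{lemma}

\begin{proof}
Given a scheme, retain one move at each state at which it has any. Then delete the moves at states that can no longer be reached from the initial state. The result is a scheme, and it is strictly cheaper if anything was removed. So it suffices to prove $C(\Gamma)>C(\Gamma_0)$ for a scheme $\Gamma\ne\Gamma_0$ of this reduced form.

For every $K\ne M$, the scheme $\Gamma$ has an opening at some state $(K,P)$. This follows by induction on $|K|$. From an opening at a state $(K\setminus p,P')$ we pass to the successor with first component $K$, and follow closings until an opening occurs.

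Now let $K\subseteq M$ and $p\in K\cap M^*$, and follow the same path. Either $p$ is closed at a state with first component $K$, or we arrive at an opening at $(K,P)$ with $p\in P$. A closing of $q$ at $(K,P)$ accounts in this way only for the pair $(K,q)$. An opening at $(K,P)$ accounts only for pairs $(K,p)$ with $p\in P$. By \eqref{eq:C0},
\[
C(\Gamma_0)\le\sum_{\text{openings at }(K,P)}\big[o(M\setminus K)+f(P)\big]+\sum_{\text{closings of $q$ at }(K,P)}f_q,
\]
where the sums run over the moves of $\Gamma$. Hence
\begin{equation}\label{eq:gap}
C(\Gamma)-C(\Gamma_0)\ge\sum_{\text{closings of $q$ at }(K,P)}f_q\big(\beta(P\setminus q)-1\big)-\sum_{\text{openings at }(K,P)}D(P,M\setminus K).
\end{equation}

Call an opening \emph{early} if $P\ne\emptyset$. The other openings contribute zero to \eqref{eq:gap}, and so do the closings with $|P|=1$. A reduced scheme without early openings is $\Gamma_0$, so $\Gamma$ has an early opening.

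An early opening with $M\setminus K\not\subseteq M^*$ contributes a positive amount by (C1). From any other early opening at $(K,P)$, follow consecutive openings, choosing successors arbitrarily, until a closing occurs. This must happen, because the pending set stays non-empty. The closing is at a state $(K\cup Q,P\cup Q)$ with $\emptyset\ne Q\subseteq M\setminus K$, and we assign the opening to it. Since $o$ is non-decreasing, $D(P,M\setminus K)\le D(P,Q)^+$. Given the closing, the set $Q$ determines the opening. So by (C2), each closing with at least two pending unions, taken together with the openings assigned to it, contributes a positive amount. Thus the right side of \eqref{eq:gap} is positive.

For the last assertion, (C1) is vacuous. In (C2) let $r=|P|-1$. Since $D(R,Q)^+\le f(R)$, the left side is at most
\[
(2^r-1)f(P)<(2^r-1)\Big(1+\sum_{z\in P\setminus q}(b_z-2)\Big)f_q .
\]
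It remains to show that $\prod_{j=1}^rx_j-1-(2^r-1)\big(1+\sum_{j=1}^r(x_j-2)\big)\ge0$ when all $x_j\ge4$. At $x_1=\dots=x_r=4$ the expression equals $(2^r-1)(2^r-2r)\ge0$. On the whole region its partial derivatives are at least $4^{r-1}-2^r+1=(2^{r-1}-1)^2\ge0$.
\end{proof}

\subsection{Axiomatizations}

The first characterization replaces {\bf IUM$^+$} in Theorem A by strong monotonicity and parsimony.

\begin{theorem}\label{thm1}
For every coalition structure, the Owen value is the unique value that satisfies efficiency {\rm({\bf E})}, strong monotonicity {\rm({\bf SM})}, symmetry within unions {\rm({\bf SWU})}, weak mutually dependent between unions {\rm({\bf MBU$^-$})} and parsimony {\rm({\bf P})}. Moreover, it is the unique admissible value that minimizes
\begin{equation}\label{eq:weights}
\sum_{p\in M}\frac{\omega_p}{b_p}\sum_{i\in B_p}n_i(\varphi),\qquad\text{where }\ \omega_p=\begin{cases}1/(2^{b_p-1}-1),&b_p\ge2,\\ 2,&b_p=1.\end{cases}
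\end{equation}
\end{theorem}

\begin{proof}
{\em Existence}. The Owen value is admissible, and it satisfies {\bf P} by \eqref{eq:owen}.

{\em Uniqueness}. Under {\bf P}, the sum \eqref{eq:weights} is at most its value at $Ow$. So it suffices to prove the second assertion. By Lemmas~\ref{lem2} and~\ref{lem3}, we only have to check (C1) and (C2) in setting (a) with these weights. Here $f_p=1$ for all $p\in M^*$. Since $\beta(R)-1\ge|R|$,
\[
D(R,U)\le|R|\Big(1-\sum_{p\in U}\omega_p\Big).
\]
This gives (C1).

For $p\in M^*$ put $\theta_p=1-\omega_p\in[0,1)$. Then $\theta_p=0$ if $b_p=2$, and $\theta_p=2/3$ if $b_p=3$. Hence
\begin{equation}\label{eq:theta}
1+2\theta_p\le 2+\tfrac32\theta_p\le b_p\qquad\text{for all }p\in M^*.
\end{equation}
Let $g(P)=\prod_{p\in P}(1+\theta_p)$. As $1-\sum_{p\in Q}\omega_p\le\prod_{p\in Q}\theta_p$, the left side of (C2) is at most
\[
L(P)=\sum_{\emptyset\ne Q\subsetneq P}|P\setminus Q|\prod_{p\in Q}\theta_p=\sum_{p\in P}\big(g(P\setminus p)-1\big).
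\]
Fix $q\in M^*$. We show by induction on the sets $P\ni q$ that $L(P)\le\beta(P\setminus q)-1$, with strict inequality if $|P|\ge2$.

{\em Induction basis}: For $P=\{q\}$, both sides vanish.

{\em Induction step}: Assume the claim for $P$. Write $\beta=\beta(P\setminus q)$ and let $z\in M^*\setminus P$. Expanding the products and using \eqref{eq:theta}, we have
\[
g(P)<2\prod_{p\in P\setminus q}(1+\theta_p)\le1+\prod_{p\in P\setminus q}(1+2\theta_p)\le1+\beta .
\]
Also $\beta\ge2^{|P|-1}\ge2(|P|-1)$. Therefore
\begin{align*}
L(P\cup z)&=(1+\theta_z)L(P)+\theta_z|P|+g(P)-1\\
&<(1+\theta_z)\beta-1+\theta_z(|P|-1)+\beta\\
&\le\big(2+\tfrac32\theta_z\big)\beta-1\stackrel{\eqref{eq:theta}}{\le}b_z\beta-1 .
\end{align*}
This is the claim for $P\cup z$, and (C2) follows.
\end{proof}

By Theorem~\ref{thm1}, an admissible value can save marginal contributions for one player only by using more for another. We next ask when such a trade lowers the total. Call a pair of positive integers $b\le c$ \emph{close} if
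\[
b=c,\qquad\text{or}\qquad (b,c)=(3,4),\qquad\text{or}\qquad 2^{c-b}\le b-2 .
\]

\begin{theorem}\label{thm2}
Let $b$ and $c$ be the smallest and the largest size of a union.
\begin{itemize}
\item[\rm(i)] If $(b,c)$ is close, then every admissible value satisfies $n(\varphi)\ge\sum_{p\in M}b_p2^{m+b_p-2}$, with equality if and only if $\varphi=Ow$.
\item[\rm(ii)] If $(b,c)$ is not close and $m=2$, then $n(\varphi)<n(Ow)$ for some linear admissible value $\varphi$.
\item[\rm(iii)] The conclusion of {\rm(ii)} holds for every number of unions if $2^{c-b}>\max\{b,2\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $b=c$, then \eqref{eq:weights} is a positive multiple of $n(\varphi)$, and Theorem~\ref{thm1} applies. Otherwise we use Lemmas~\ref{lem2} and~\ref{lem3} in setting (a) with $\omega_p=b_p$. Then $F=n$ and $f_p=b_p(2^{b_p-1}-1)$. There are two cases.

{\bf Case 1.} $c>b$ and $2^{c-b}\le b-2$. Then $b\ge4$, so it suffices to check that $f_z<(b_z-2)f_q$. This is clear if $b_z=b$. Let $b_z=b+u$ with $u\ge1$. Since $2^u\le b-2$, we have $f_z\le b_z(b-2)2^{b-1}-b_z$. Together with $f_q\ge b(2^{b-1}-1)$, this gives
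\[
(b_z-2)f_q-f_z\ge u(2^b-b+1)-b(b-3)\ge2^b-b^2+2b+1>0 .
\]

{\bf Case 2.} $(b,c)=(3,4)$. Condition (C1) is vacuous. We have $f_p=9$ for size $3$ and $f_p=28$ for size $4$. If $|P|=2$, the left side of (C2) equals $6$, $20$ and $32$ for the sizes $(3,3)$, $(3,4)$ and $(4,4)$. The right side is at least $18$, $27$ and $84$, respectively.

If $|P|\ge3$, the right side is at least $9\cdot8=72$. For the left side we use $D(R,Q)\le f(R)-3|Q|(\beta(R)-1)$.
\begin{itemize}
\item If $|R|=1$, this bound is at most $10$ for $|Q|=2$, at most $1$ for $|Q|=3$, and negative for $|Q|\ge4$.
\item If $|R|=2$, then $(f(R),\beta(R))$ is $(18,9)$, $(37,12)$ or $(56,16)$. The bound is at most $11$ for $|Q|=1$, and negative for $|Q|\ge2$.
\item If $|R|=3$, the pair is $(27,27)$, $(46,36)$, $(65,48)$ or $(84,64)$, and the bound is negative. It stays negative for larger $R$, since one more union adds at most $28$ to $f(R)$ and at least $54$ to $\beta(R)$.
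\end{itemize}
So the left side is at most $63$ for $|P|=3$, at most $4$ for $|P|=4$, and zero for $|P|\ge5$. This proves (i).

\medskip
(iii) Put $t=c-b$, and take distinct unions $B_q$ and $B_z$ of sizes $b$ and $c$. We change Owen's procedure in one situation. If the first member of $B_z$ has just left and $B_q$ is the only intact union, then all of $B_q$ leaves next, followed by the rest of $B_z$. By Lemma~\ref{lem1}, the resulting linear value $\varphi'$ is admissible.

The change affects only profiles at which all other unions have left. At these profiles, the steps $(a,z)$ with $a_z\ge1$ and $a_q=0$ are no longer used. The only new steps are the steps $(a,q)$ with $a_z=1$. By \eqref{eq:count},
\begin{equation}\label{eq:wait}
n(\varphi')-n(Ow)\le bc\,2^{b-1}-c(2^{c-1}-1)=c\big[1-(2^t-b)2^{b-1}\big].
\end{equation}
This is negative if $2^t>\max\{b,2\}$.

\medskip
(ii) Here $t\ge1$ and $2^t\ge b-1$. As $m=2$, the value $\varphi'$ also ceases to use the steps $(a,q)$ with $a_z=c$. So we may subtract a further $b2^{b-1}$ from the right side of \eqref{eq:wait}. The result is negative if $2^t>b$. It is also negative if $2^t=b$, because then $c<2b\le b2^{b-1}$.

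It remains to treat $2^t=b-1$. Since $(b,c)\ne(3,4)$, we have $b=5$ or $b\ge9$. Let one member of each union leave first, the two unions being taken in random order. Then let the rest of $B_q$ leave, and finally the rest of $B_z$. The resulting linear value $\varphi''$ is admissible. By \eqref{eq:count}, $n_i(\varphi'')$ equals $1+c2^{b-1}$ for $i\in B_q$ and $b+2^{c-1}$ for $i\in B_z$. Since $n(Ow)=b2^b+c2^c$,
\[
n(\varphi'')-n(Ow)=b(c+1)-(b-t)2^{b-1}.
\]
For $b=5$ this equals $-8$. For $b\ge9$ it is negative because $b(c+1)\le2b^2<2^{b-1}$.
\end{proof}

One worth may enter the marginal contributions of many players. Our last characterization counts each worth only once.

\begin{theorem}\label{thm3}
Let $b$ and $c$ be the smallest and the largest size of a union.
\begin{itemize}
\item[\rm(i)] If $b=c\ge3$ or $2^{c-b}\le c-3$, then every admissible value satisfies
\[
|W(\varphi)|\ge2^m-1+2^{m-1}\sum_{p\in M}(2^{b_p}-2),
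\]
with equality if and only if $\varphi=Ow$.
\item[\rm(ii)] If $2^{c-b}\ge c\ge3$, then $|W(\varphi)|<|W(Ow)|$ for some linear admissible value $\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $t=c-b$. For (i) we use Lemmas~\ref{lem2} and~\ref{lem3} in setting (b). There are two cases.

{\bf Case 1.} $2^t\le c-3$, which includes $b=c\ge4$. Then $b\ge2^t-t+3\ge\max\{4,t+3\}$, and so
\[
(c-2)(2^b-2)\ge(2^t+1)(2^b-2)=2^c-2+2^b-2^{t+1}>2^c-2 .
\]
The ratio $(2^k-2)/(k-2)$ increases with the integer $k\ge4$. Hence, for all $z$ and $q$,
\[
\frac{f_z}{b_z-2}\le\frac{2^c-2}{c-2}<2^b-2\le f_q ,
\]
and the last assertion of Lemma~\ref{lem3} applies.

{\bf Case 2.} $b=c=3$. Condition (C1) is vacuous. The number $D(R,Q)=6|R|-3^{|R|}+1$ equals $4$ for $|R|\in\{1,2\}$ and is negative for $|R|\ge3$. For $|P|=2$, condition (C2) reads $8<12$. For $|P|=r\ge3$, its left side is $2r(r+1)$, which is less than $6(3^{r-1}-1)$.

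\medskip
For (ii), take the value $\varphi'$ from the proof of Theorem~\ref{thm2}. It depends on $v(N\setminus A)$ only if its procedure can visit the profile $a(A)$. Consider the profiles at which all unions other than $B_q$ and $B_z$ have left. Those with $a_q=0$ and $1<a_z<c$ are no longer visited. The only new ones have $a_z=1$ and $0<a_q<b$. Hence
\[
|W(\varphi')|-|W(Ow)|\le c(2^b-2)-(2^c-2-c)=(c-2^t)2^b-c+2<0 .\qedhere
\]
\end{proof}

Call a value \emph{anonymous} if $\varphi_{\pi(i)}(\pi v)=\varphi_i(v)$ for every permutation $\pi$ of $N$ that maps unions onto unions, where $(\pi v)(\pi S)=v(S)$. For unions of equal size we obtain a characterization in which nothing refers to Owen's formula.

\begin{corollary}
Suppose that all unions have the same size $b$. Among the efficient, strongly monotonic and anonymous values, the Owen value is the unique minimizer of $n(\varphi)$. If $b\ge3$, it is also the unique minimizer of $|W(\varphi)|$.
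\end{corollary}

\begin{proof}
The Owen value is anonymous, and anonymity implies {\bf SWU}. If $B_p$ and $B_q$ are highly mutually dependent in $v$, then by Observation~\ref{ob1} a permutation that exchanges them and fixes all other players preserves $v$. So anonymity also implies {\bf MBU$^-$}. Now apply Theorems~\ref{thm2} and~\ref{thm3}.
\end{proof}

\subsection{The logical independence of the axioms}

In this subsection there are $m\ge2$ unions of a common size $b\ge2$.

\begin{remark}
None of {\bf E}, {\bf SWU}, {\bf MBU$^-$} and {\bf P} can be dropped from Theorem~\ref{thm1}. Each value below satisfies all axioms of that theorem except the one named.
\begin{itemize}
\item The zero value violates {\bf E}.
\item Order the unions uniformly at random, use a fixed order inside each union, and pay expected marginal contributions. This value violates {\bf SWU}.
\item Use instead a fixed order of the unions and uniformly random orders inside them. This value violates {\bf MBU$^-$}.
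\item The Shapley value violates {\bf P}.
\end{itemize}
\end{remark}

\begin{remark}
The axiom {\bf SM} cannot be weakened to {\bf M} in Theorem~\ref{thm1}, even for linear values. For $1\le p\le m+1$, let $a^p$ be the profile whose first $p-1$ coordinates are $b$ and whose other coordinates are $0$. For $p\in M$, let $y_p$, $y_p'$ and $y_p''$ be the step probabilities of the following three paths.
\begin{itemize}
\item Start at $a^p$ and raise the coordinates $p,\dots,m$ from $0$ to $1$ in uniformly random order.
\item Start at $a^p+e_p$ and do the same with the coordinates $p+1,\dots,m$.
\item Go from $a^p+e_p$ to $a^{p+1}$ by raising coordinate $p$.
\end{itemize}
The first two paths end at the same profile. So $y_p-y_p'+y_p''$ carries one unit from $a^p$ to $a^{p+1}$, and $y=\sum_p(y_p-y'_p+y''_p)$ is a balanced flow. By Lemma~\ref{lem1}, $\varphi^y$ satisfies {\bf E}, {\bf M}, {\bf SWU} and {\bf MBU$^-$}. It violates {\bf SM}, because $y(e_1,2)=-1/m$.

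A step $(a,p)$ with non-zero flow and $a_p\ge1$ lies on the third path for $p$. If instead $a_p=0$, then all coordinates of $a$ lie in $\{0,1,b\}$. By \eqref{eq:count},
\[
n_i(\varphi^y)\le2^{b-1}-1+(b+2)^{m-1}.
\]
So {\bf P} holds for $m=2$ and $b\ge3$, and for every $m$ when $b$ is large enough. For fixed $m$, the ratio of this bound to $n_i(Ow)$ tends to $2^{1-m}$ as $b\to\infty$.
\end{remark}

\section{Conclusions}\label{sec4}

For efficient and strongly monotonic values with the two symmetry properties {\bf SWU} and {\bf MBU$^-$}, the restriction to inter-unions marginal contributions need not be postulated. It follows, for every coalition structure, from a bound on the number of marginal contributions used for each player. When the smallest and largest union sizes form a close pair, it also follows from minimizing the total number.

Theorem~\ref{thm2} determines exactly the ranges of union sizes on which the Owen value always minimizes this total. It does not classify every single coalition structure. With three or more unions, it leaves open the pairs that are not close and satisfy $2^{c-b}\le\max\{b,2\}$, which is at most one value of $c$ for each $b$. A similar gap remains in Theorem~\ref{thm3}. There, uniqueness fails for two unions of size two, since both $\varphi''$ and the Owen value use $11$ worths. It would be interesting to identify the minimizers when the unions differ widely in size.

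\begin{thebibliography}{99}

\bibitem[Algaba et~al.(2024)]{ARS}
Algaba, E., R\'emila, E., Solal, P. (2024). Flow methods for cooperative games with generalized coalition configuration. arXiv:2411.13684.

\bibitem[Aumann and Dr\`eze(1974)]{AD}
Aumann, R.J., Dr\`eze, J.H. (1974). Cooperative games with coalition structures. \emph{International Journal of Game Theory} 3, 217--237.

\bibitem[Casajus(2010)]{Ca}
Casajus, A. (2010). Another characterization of the Owen value without the additivity axiom. \emph{Theory and Decision} 69, 523--536.

\bibitem[Dubey et~al.(2018)]{DSS}
Dubey, P., Sahi, S., Shubik, M. (2018). Money as minimal complexity. \emph{Games and Economic Behavior} 108, 432--451.

\bibitem[He et~al.(2025)]{HSZ}
He, S., Shan, E., Zhou, H. (2025). Highly mutually dependent unions and new axiomatizations of the Owen value. arXiv:2504.14230.

\bibitem[Jordan(1982)]{Jo}
Jordan, J.S. (1982). The competitive allocation process is informationally efficient uniquely. \emph{Journal of Economic Theory} 28, 1--18.

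\bibitem[Khmelnitskaya and Yanovskaya(2007)]{KY}
Khmelnitskaya, A.B., Yanovskaya, E.B. (2007). Owen coalitional value without additivity axiom. \emph{Mathematical Methods of Operations Research} 66, 255--261.

\bibitem[Nowak and Radzik(1995)]{NR}
Nowak, A.S., Radzik, T. (1995). On axiomatizations of the weighted Shapley values. \emph{Games and Economic Behavior} 8, 389--405.

\bibitem[Owen(1977)]{Ow}
Owen, G. (1977). Values of games with a priori unions. In: Henn, R., Moeschlin, O. (eds.), \emph{Mathematical Economics and Game Theory}. Springer, 76--88.

\bibitem[Shapley(1953)]{Sh}
Shapley, L.S. (1953). A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (eds.), \emph{Contributions to the Theory of Games II}. Princeton University Press, 307--317.

\bibitem[Uribarri and Matakos(2026)]{UM}
Uribarri, G., Matakos, A. (2026). The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

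\bibitem[Weber(1988)]{We}
Weber, R.J. (1988). Probabilistic values for games. In: Roth, A.E. (ed.), \emph{The Shapley Value}. Cambridge University Press, 101--119.

\bibitem[Young(1985)]{Yo}
Young, H.P. (1985). Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14, 65--72.

\end{thebibliography}

\end{document}
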